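\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\median}{median}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Coupling Proof of the Limit Theorems for Adaptive Importance Sampling of Locally Stable Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive importance sampling estimator of Kang and Kim for the mean of a statistic of a locally stable point process is considered. We give a short proof that it is strongly consistent and asymptotically normal. Each importance sample is obtained by cutting a space-time Poisson point process at the current intensity. Cutting the same processes at the limiting intensity gives independent samples, and a single variance identity shows that the two weighted sums differ negligibly. Asymptotic normality then follows from the central limit theorem for i.i.d.\ variables, with no martingale limit theorem and no Lindeberg or Lyapunov condition. The proof allows arbitrary sample sizes, and it needs second moments where the original proof of asymptotic normality needs fourth moments.
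\end{abstract}

\section{Introduction}

The probability density function (pdf) of a locally stable point process typically has an intractable normalizing constant, so that the means of its statistics are computed by simulation. For this purpose, \citet{KK} introduced an adaptive importance sampling (AIS) estimator. It draws homogeneous Poisson point processes in steps, and updates their intensity after each step. Their main result is that the estimator converges almost surely to the target value and is asymptotically normal. The difficulty is that the law of each sample depends on all the earlier steps.

In this paper, we remove the dependence by a coupling. Poisson point processes of all intensities can be constructed together so that, almost surely, a small enough change of a given intensity does not change the point pattern at all. Each adaptive sample then has a companion drawn at the limiting intensity, and the companions are i.i.d. The errors made in replacing the weighted samples by their companions are orthogonal and tend to zero in mean square. Hence they do not affect the limiting distribution.

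The earlier proofs rest on martingale limit theory. Following \citet{OB}, Kang and Kim treat each step as one martingale increment. They apply a martingale strong law, a theorem of Etemadi on weighted averages, and the central limit theorem for martingale arrays \citep[Corollary~3.1]{HH}. To do so, they impose three conditions on the sample sizes and estimate the fourth moments of the increments. For general adaptive schemes on Euclidean spaces, \citet{LL} and \citet{DP} take one sample at a time, and the latter authors point out that this makes conditions on the sample sizes unnecessary. Their argument carries over to point processes, and is the simplest earlier route known to us. It still shows that the conditional variances converge, derives a conditional Lindeberg condition from a moment of order $2+\eta$, and leaves the dependence to the martingale central limit theorem. Our proof uses neither that theorem nor the Lindeberg estimate, and does not reproduce their proofs.

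The individual tools are known. We take the sample-by-sample indexing from \citet{DP}. Our strong law is Rajchman's classical argument along the squares \citep[Theorem~5.1.2]{Chung}, which is also used in \citet[Theorem~5]{DP}. Writing an adaptive scheme as a function of i.i.d.\ inputs is the framework of \citet{LL}. Splitting a noise term into its value at the limiting parameter and a small remainder is familiar in stochastic approximation \citep{PJ}, and the nested construction of Poisson processes is standard. Our contribution is to observe that this construction makes the weighted samples mean-square continuous in the intensity, however discontinuous the statistic and the pdf may be, so that the splitting alone proves the asymptotic normality.

Section~\ref{sec:processes} fixes the notation. Section~\ref{sec:estimator} describes the estimator, the assumptions and the coupling. The limit theorems are proved in Section~\ref{sec:asymptotics}, and Section~\ref{sec:conclusion} contains closing remarks.

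\section{Locally stable point processes}
\label{sec:processes}

Let $S\subset\mathbb R^d$ be a bounded Borel set of volume $|S|>0$. We write $\mathcal N$ for the space of finite subsets of $S$, and $n(x)$ for the cardinality of $x\in\mathcal N$. All functions are taken to be measurable. Let $\Poi(S,\rho)$ be the law of the homogeneous Poisson point process on $S$ with intensity $\rho$. Every pdf below is with respect to $\nu=\Poi(S,1)$. The Poisson point process with an integrable intensity function $\lambda$ has the pdf
\begin{equation}\label{eq:poisson}
\exp\Big(|S|-\int_S\lambda(\xi)\,d\xi\Big)\prod_{\xi\in x}\lambda(\xi).
\end{equation}
In particular, $\Poi(S,\rho)$ has the pdf $g(x;\rho)=e^{(1-\rho)|S|}\rho^{n(x)}$.

The target pdf is $f=h/c_f$, where $h\ge0$, $h(\emptyset)=1$ and $c_f=\int h\,d\nu$. It is $\phi$-locally stable, which means that $h(x\cup\xi)\le\phi(\xi)h(x)$ for $\xi\in S\setminus x$, with $\phi$ integrable on $S$. Adding the points of $x$ one at a time gives
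\begin{equation}\label{eq:stable}
h(x)\le\prod_{\xi\in x}\phi(\xi),
\end{equation}
and so $0<c_f<\infty$. We write $E_f[H]=\int Hf\,d\nu$. The quantity to be estimated is $\mu=E_f[K]$, for a statistic $K:\mathcal N\to\mathbb R$ with $E_f[|K|]<\infty$.

\section{The AIS estimator}
\label{sec:estimator}

\subsection{The estimator and the moment conditions}

Fix an interval $I=[m_\rho,M_\rho]\subset(0,\infty)$, an initial value $\hat\rho_0\in I$, and arbitrary positive integers $n_1,n_2,\ldots$. Put $n^{(t)}=n_1+\cdots+n_t$, and
\[
w(x;\rho)=\frac{h(x)}{g(x;\rho)},\qquad
\tilde n(x)=\median\{m_\rho|S|,\,n(x),\,M_\rho|S|\}.
\]
Given the earlier steps, step $t$ draws $n_t$ independent samples from $\Poi(S,\hat\rho_{t-1})$. We number all samples consecutively as $X_1,X_2,\ldots$. The intensity used for $X_k$ is denoted by $r_k$, so that $r_k=\hat\rho_{t-1}$ for $n^{(t-1)}<k\le n^{(t)}$. The weight of $X_k$ is $w_k=w(X_k;r_k)$. With all sums over $k\le n^{(t)}$, the estimators of \citet{KK} are
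\begin{gather*}
\hat\mu_t=\frac{\sum K(X_k)w_k}{\sum w_k},\qquad
\hat\rho_t=\frac{\sum\tilde n(X_k)|K(X_k)|w_k}{|S|\sum|K(X_k)|w_k},\\
\hat\sigma_t^2=\frac{n^{(t)}\sum(K(X_k)-\hat\mu_t)^2w_k^2}{(\sum w_k)^2}.
\end{gather*}
When the corresponding denominator vanishes, we set $\hat\mu_t=0$, $\hat\rho_t=\hat\rho_0$, or $\hat\sigma_t^2=0$. Thus $\hat\rho_t\in I$ for every $t$. The limiting intensity and variance will be
\[
\tilde\rho=\frac{E_f[\tilde n|K|]}{|S|\,E_f[|K|]}\in I,\qquad
\tilde\sigma^2=\frac1{c_f^2}\int (K(x)-\mu)^2\,w(x;\tilde\rho)^2\,g(x;\tilde\rho)\,\nu(dx),
\]
where $\tilde\rho=\hat\rho_0$ in the trivial case $E_f[|K|]=0$.

For $p=2$ or $4$, we consider the condition
\[
\int\big(1+|K(x)|^p\big)\,h(x)^p\,m_\rho^{-(p-1)n(x)}\,\nu(dx)<\infty.
\tag{$A_p$}
\]
It says that $w(\cdot;m_\rho)$ and $Kw(\cdot;m_\rho)$ have finite $p$-th moments under $\Poi(S,m_\rho)$. In particular, $(A_4)$ implies $(A_2)$.

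These conditions follow from those of Kang and Kim. Let $q_i$ be the pdf~\eqref{eq:poisson} with $\lambda=\phi^{i+1}/m_\rho^i$. If $\int_S\phi^p<\infty$, then Eq~\eqref{eq:stable} bounds $h^pm_\rho^{-(p-1)n}$ by a constant multiple of $q_{p-1}$. Hence $(A_p)$ holds whenever
\begin{equation}\label{eq:KK}
\int_S\phi^p(\xi)\,d\xi<\infty\quad\text{and}\quad E_{q_{p-1}}[K^p]<\infty.
\end{equation}
Kang and Kim assume Eq~\eqref{eq:KK} with $p=2$ for the convergence of $\hat\mu_t$ and $\hat\rho_t$. Their assumptions for the asymptotic normality and for the convergence of $\hat\sigma_t^2$ include Eq~\eqref{eq:KK} with $p=4$.

\subsection{A coupling of the importance samples}

Let $\Pi_1,\Pi_2,\ldots$ be independent Poisson point processes of unit intensity on $S\times[0,M_\rho]$. For $\rho\in I$, we cut $\Pi_k$ at height $\rho$:
\[
X_k(\rho)=\{\xi:\ (\xi,u)\in\Pi_k\text{ for some }u\le\rho\}.
\]
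For each fixed $\rho$, these are i.i.d.\ with law $\Poi(S,\rho)$. We run the algorithm by taking
\[
X_k=X_k(r_k),\qquad k=1,2,\ldots.
\]
By induction, $r_k$ is a function of $\Pi_1,\ldots,\Pi_{k-1}$. Step $t$ cuts $n_t$ fresh processes at the height $\hat\rho_{t-1}$, so its samples have the required conditional law. Our assertions about the estimators depend only on the law of $(X_k)_{k\ge1}$, and so we may work with this construction.

Call a function $H$ on $\mathcal N$ \emph{admissible} if $|H|\le C(1+|K|)$ for a constant $C$. For such an $H$, define
\[
Z_k(\rho)=H(X_k(\rho))\,w(X_k(\rho);\rho),
\]
so that $Z_k(r_k)=H(X_k)w_k$. Since $X_k(\rho)$ has the pdf $g(\cdot;\rho)$,
\begin{equation}\label{eq:moments}
E[Z_k(\rho)]=c_fE_f[H],\qquad
E[|Z_k(\rho)|^p]=\int\frac{|H(x)|^p\,h(x)^p}{g(x;\rho)^{p-1}}\,\nu(dx).
\end{equation}
We have $g(x;\rho)\ge e^{-M_\rho|S|}m_\rho^{n(x)}$ for all $\rho\in I$. Therefore, by dominated convergence,
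\begin{equation}\label{eq:continuous}
\text{under $(A_p)$, the function $\rho\mapsto E[|Z_1(\rho)|^p]$ is bounded and continuous on $I$.}
\end{equation}

\section{Asymptotic properties of the AIS estimator}
\label{sec:asymptotics}

We now prove the main result: under $(A_2)$, for any sample sizes,
\[
\hat\mu_t\to\mu\quad\text{a.s.},\qquad
\sqrt{n^{(t)}}\,(\hat\mu_t-\mu)\to N(0,\tilde\sigma^2)\quad\text{in dist.}
\]
Here $N(0,0)$ is the point mass at zero. Both assertions come from the identity in Lemma~\ref{lem:variance}(i). It is applied to $Z_k(\rho)$ in Section~\ref{subsec:convergence}, and to $Z_k(\rho)-Z_k(\tilde\rho)$ in Section~\ref{subsec:normality}. Theorem~\ref{thm:convergence} below contains Theorems~1--3 of \citet{KK}. Theorem~\ref{thm:normality}, Corollary~\ref{cor:normality} and Theorem~\ref{thm:variance} contain their Theorem~5, Corollary~1 and Theorem~6, respectively.

\subsection{Convergence of the AIS estimator}
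\label{subsec:convergence}

\begin{lemma}\label{lem:variance}
Let $Y_k(\rho)=F(\Pi_k,\rho)$ for a real-valued function $F$, and suppose that $E[Y_1(\rho)^2]\le C$ for all $\rho\in I$. Let $a(\rho)$ and $b(\rho)$ be the mean and the variance of $Y_1(\rho)$.
\begin{itemize}
\item[(i)] The sum $D_N=\sum_{k=1}^N\big(Y_k(r_k)-a(r_k)\big)$ satisfies $E[D_N^2]=\sum_{k=1}^NE[b(r_k)]$.
\item[(ii)] If $F\ge0$ and $a(r_k)\to\ell$ a.s.\ for a constant $\ell$, then $N^{-1}\sum_{k=1}^NY_k(r_k)\to\ell$ a.s.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The processes $\Pi_1,\ldots,\Pi_{k-1}$ determine $r_k$ and the first $k-1$ terms of the sum, and they are independent of $\Pi_k$. Given them, the $k$-th term has mean $0$ and variance $b(r_k)$. Hence the cross terms in $E[D_N^2]$ vanish, and the identity follows.

(ii) By (i), $E\big[\sum_j(D_{j^2}/j^2)^2\big]\le C\sum_jj^{-2}<\infty$, so $D_{j^2}/j^2\to0$ a.s. The averages of $a(r_k)$ tend to $\ell$. Thus $T_N=\sum_{k=1}^NY_k(r_k)$ satisfies $T_{j^2}/j^2\to\ell$ a.s. Since $F\ge0$,
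\[
\frac{T_{j^2}}{(j+1)^2}\le\frac{T_N}{N}\le\frac{T_{(j+1)^2}}{j^2}
\qquad\text{for } j^2\le N<(j+1)^2,
\]
and both bounds tend to $\ell$ a.s.
\end{proof}

\begin{theorem}\label{thm:convergence}
Suppose that $(A_2)$ holds. Then, for every admissible $H$,
\begin{equation}\label{eq:slln}
\lim_{N\to\infty}\frac1N\sum_{k=1}^NH(X_k)w_k=c_fE_f[H],\quad\text{a.s.}
\end{equation}
Moreover, $\hat\mu_t\to\mu$ and $\hat\rho_t\to\tilde\rho$ a.s.
\end{theorem}

\begin{proof}
By taking positive and negative parts, we may assume that $H\ge0$. By Eqs~\eqref{eq:moments} and~\eqref{eq:continuous}, Lemma~\ref{lem:variance}(ii) applies to $Y_k=Z_k$ with $a\equiv c_fE_f[H]$. This gives Eq~\eqref{eq:slln}. Taking the ratio of the cases $H=K$ and $H=1$ gives $\hat\mu_t\to\mu$. If $E_f[|K|]>0$, the cases $H=\tilde n|K|$ and $H=|K|$ give $\hat\rho_t\to\tilde\rho$. Otherwise every $K(X_k)w_k$ vanishes a.s., and $\hat\rho_t=\hat\rho_0=\tilde\rho$.
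\end{proof}

\subsection{Asymptotic normality of the AIS estimator}
\label{subsec:normality}

We compare the sample $X_k(r_k)$ with its companion $X_k(\tilde\rho)$. The companions are i.i.d.\ because $\tilde\rho$ is not random.

\begin{lemma}\label{lem:continuity}
Suppose that $(A_2)$ holds and that $H$ is admissible. Then
\[
\delta(\rho)=E\big[(Z_1(\rho)-Z_1(\tilde\rho))^2\big]
\]
is bounded on $I$, and $\delta(\rho)\to0$ as $\rho\to\tilde\rho$.
\end{lemma}

\begin{proof}
Almost surely, $\Pi_1$ is finite and has no point at height $\tilde\rho$. In that case $X_1(\rho)=X_1(\tilde\rho)$ for all $\rho$ close enough to $\tilde\rho$. Since $w(x;\rho)$ is continuous in $\rho$, it follows that $Z_1(\rho)\to Z_1(\tilde\rho)$ a.s. With $v(\rho)=E[Z_1(\rho)^2]$, we have
\[
0\le\delta(\rho)=2v(\rho)+2v(\tilde\rho)-E\big[(Z_1(\rho)+Z_1(\tilde\rho))^2\big].
\]
By Eq~\eqref{eq:continuous}, $2v(\rho)+2v(\tilde\rho)$ is bounded and tends to $4v(\tilde\rho)$. By Fatou's lemma, the lower limit of the last expectation is at least $4v(\tilde\rho)$.
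\end{proof}

The last step is the usual proof of F.~Riesz's theorem on mean convergence; see \citet{Nov}.

\begin{theorem}\label{thm:normality}
Suppose that $(A_2)$ holds. Then, for every admissible $H$, and in particular for $H=a_1+a_2K$ with constants $a_1,a_2$,
\[
\frac1{\sqrt N}\sum_{k=1}^N\big(H(X_k)w_k-c_fE_f[H]\big)\to N\big(0,\Var[Z_1(\tilde\rho)]\big),\quad\text{in dist.}
\]
\end{theorem}

\begin{proof}
By Eq~\eqref{eq:moments}, $Y_k(\rho)=Z_k(\rho)-Z_k(\tilde\rho)$ has mean $0$ and variance $\delta(\rho)$. Lemma~\ref{lem:variance}(i) therefore gives
\begin{equation}\label{eq:key}
E\bigg[\Big(\frac1{\sqrt N}\sum_{k=1}^NH(X_k)w_k-\frac1{\sqrt N}\sum_{k=1}^NZ_k(\tilde\rho)\Big)^2\bigg]
=\frac1N\sum_{k=1}^NE[\delta(r_k)].
\end{equation}
Theorem~\ref{thm:convergence} shows that $r_k\to\tilde\rho$ a.s. By Lemma~\ref{lem:continuity} and bounded convergence, $E[\delta(r_k)]\to0$, so the right-hand side of Eq~\eqref{eq:key} tends to $0$. By Slutsky's theorem, we may thus replace $H(X_k)w_k$ with $Z_k(\tilde\rho)$ in the assertion. The latter variables are i.i.d.\ with mean $c_fE_f[H]$ and finite variance, and the classical central limit theorem applies.
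\end{proof}

\begin{corollary}\label{cor:normality}
Suppose that $(A_2)$ holds. Then
\[
\sqrt{n^{(t)}}\,(\hat\mu_t-\mu)\to N(0,\tilde\sigma^2),\quad\text{in dist.}
\]
\end{corollary}

\begin{proof}
Take $H=K-\mu$, for which $E_f[H]=0$ and $\Var[Z_1(\tilde\rho)]=c_f^2\tilde\sigma^2$. With $N=n^{(t)}$,
\[
\sqrt N\,(\hat\mu_t-\mu)=\frac{N^{-1/2}\sum_{k=1}^NH(X_k)w_k}{N^{-1}\sum_{k=1}^Nw_k}
\]
as soon as the denominator is positive. The denominator tends to $c_f>0$ a.s.\ by Theorem~\ref{thm:convergence}, and the numerator tends in distribution to $N(0,c_f^2\tilde\sigma^2)$ by Theorem~\ref{thm:normality}. Slutsky's theorem gives the result.
\end{proof}

This completes the proof of the main result. The convergence of the variance estimator follows from the same Lemma~\ref{lem:variance}, and is the only place where fourth moments are used.

\begin{theorem}\label{thm:variance}
Suppose that $(A_4)$ holds. Then $\hat\sigma_t^2\to\tilde\sigma^2$ a.s.
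\end{theorem}

\begin{proof}
Consider the seminorm $\|H\|_N=\big(N^{-1}\sum_{k=1}^NH(X_k)^2w_k^2\big)^{1/2}$. For admissible $H$, Eq~\eqref{eq:continuous} with $p=4$ and $p=2$ shows that $Y_k(\rho)=Z_k(\rho)^2$ has a bounded second moment and a continuous mean. Since $r_k\to\tilde\rho$ a.s., Lemma~\ref{lem:variance}(ii) gives $\|H\|_N^2\to E[Z_1(\tilde\rho)^2]$ a.s. In particular, $\|K-\mu\|_N^2\to c_f^2\tilde\sigma^2$ and $\|1\|_N$ is bounded, a.s. With $N=n^{(t)}$, the triangle inequality gives
\[
\big|\,\|K-\hat\mu_t\|_N-\|K-\mu\|_N\big|\le|\hat\mu_t-\mu|\,\|1\|_N\to0,\quad\text{a.s.}
\]
Hence $\hat\sigma_t^2=\|K-\hat\mu_t\|_N^2\big/\big(N^{-1}\sum_{k=1}^Nw_k\big)^2\to\tilde\sigma^2$ a.s.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We derived the limit theorems of Kang and Kim from a coupling and one variance identity. Apart from the basic convergence theorems of integration and Slutsky's theorem, the only limit theorem quoted is the central limit theorem for i.i.d.\ variables. That theorem is already needed when $m_\rho=M_\rho$, where there is no adaptation. The three conditions on the sample sizes are unnecessary, and the asymptotic normality holds under the moment assumption originally made for consistency alone.

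The proof also explains the form of the limiting variance. Eq~\eqref{eq:key} is an exact expression for the mean-square effect of learning the intensity, and this effect vanishes in the limit. Thus the normalized adaptive sum is close, as a random variable and not only in law, to the sum that would be obtained if $\tilde\rho$ were known from the start.

\end{document}
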